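# The sine function and the limits of Bayesian consistency in finite-dimensional models

Claude

*Autonomous unpublished manuscript*

## Summary

We study families of almost everywhere continuous densities on $\mathbb R^m$ that are given, up to normalisation, by one formula with finitely many real parameters. We prove a lower bound on the complexity of any counterexample to consistency in such a family. If some prior is Hellinger-inconsistent at a density in its Kullback–Leibler support, then the sine function on the whole line can be defined from the formula by arithmetic and first-order logic. Suppose instead that it cannot, and that the true density has a moment of some positive order and lies in $L_p$ for some $p>1$. Then the posterior total variation risk of every prior is bounded in terms of its Kullback–Leibler mass alone, up to a term of order $n^{-1/2}$. Examples show that the sine function does suffice for inconsistency and that the moment condition cannot be omitted.

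*Some key words:* Bayesian consistency; Bracketing entropy; Data tracking; Definable family; Kullback–Leibler support; Parametric model.

## 1. Introduction

Schwartz (1965) proved that a posterior is weakly consistent at every density in the Kullback–Leibler support of the prior. A counterexample in Barron et al. (1999) shows that Hellinger consistency needs more. The usual additions are entropy conditions, as in that paper and in Ghosal et al. (1999), or the summability condition of Walker (2004).

Walker et al. (2005) traced the difficulty to densities that track the data while lying weakly close to the truth and far from it in Hellinger distance. Their illustration is the sequence $1+\sin(2\pi kx)$. In their Example 3 they argue informally that a finite-dimensional family cannot oscillate in this way. Their formal result assumes that weak convergence within the family implies convergence of the parameter. Since the sine sequence itself lies in a one-parameter family, the informal argument needs some restriction, and we ask how mild the restriction can be.

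The closest later work is Bariletto et al. (2025). They call the formal assumption sequential identifiability, show that its failure forces an unbounded number of oscillations, and exhibit a cosine family in which it fails at one parameter value. Bariletto & Walker (2026) extend the oscillation result to $\mathbb R^m$, and Bariletto & Walker (2025) give a necessary condition for inconsistency in terms of likelihood ratios. These results describe how an inconsistent model behaves, but they do not determine which formulae can produce that behaviour.

We show that, for almost everywhere continuous Lebesgue densities, the sine function is the only obstruction. Fix a stock of basic sets and functions, and consider all finite-dimensional models definable from it. If the sine function is not definable, every prior on every such model is Hellinger-consistent throughout its Kullback–Leibler support. Under a mild integrability condition on the truth, prior mass alone then also gives a rate. If the sine function is definable, a smooth one-parameter model is already inconsistent.

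For stocks generating an o-minimal structure, the positive half can be assembled from known tools. Definable classes of sets then have finite Vapnik–Chervonenkis dimension (Stengle & Yukich, 1989; Laskowski, 1992), and this can be applied to the sets $\{f>g\}$ of Yatracos (1985). That route does not reach the boundary, since the dimension can be infinite when the sine function is not definable. Our main technical result replaces it with a bracketing bound that holds up to the boundary. It builds on work on expansions of the real field by Hieronymi (2010), Fornasiero et al. (2013), Fornasiero & Hieronymi (2015) and Hieronymi & Miller (2020), as explained in §4.

## 2. Notation and definability

Observations $X_1,X_2,\ldots$ are independent with law $P_0$ and density $f_0$ with respect to Lebesgue measure $\lambda$ on $\mathbb R^m$. Expectation is denoted by $E_0$, the law with density $f$ by $P_f$, and the maximum norm by $|x|$. Put

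$$d_H^2(f,g)=\int(f^{1/2}-g^{1/2})^2,\qquad d_V(f,g)=\frac12\int|f-g|,\qquad d_K(f,g)=\int f\log(f/g),$$

so that $d_H^2\leqslant 2d_V$. A prior $\Pi$ on densities has posterior

$$\Pi_n(df)=\frac{R_n(f)\Pi(df)}{I_n},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad I_n=\int R_n\,d\Pi .$$

Let $K_\varepsilon=\{f:d_K(f_0,f)<\varepsilon\}$. We write $f_0\in S_K(\Pi)$ if $\Pi(K_\varepsilon)>0$ for all $\varepsilon>0$. The prior is Hellinger-consistent at $f_0$ if $\Pi_n\{f:d_H(f,f_0)<\varepsilon\}\to1$ almost surely for all $\varepsilon>0$.

A *structure* $\mathscr S$ consists of a Boolean algebra of subsets of $\mathbb R^k$ for each $k$. It must contain all sets given by polynomial inequalities and be closed under Cartesian products and coordinate projections. Its members are called *definable*, and a function is definable if its graph is. Any stock of sets and functions generates a smallest structure.

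A set is definable whenever it can be described from definable sets by a finite formula using real constants, arithmetic, inequalities, logical connectives and quantifiers over $\mathbb R$. Interiors, boundaries and distance functions can all be described in this way. See van den Dries & Miller (1996) for an introduction.

A collection of sets is *uniformly definable* if each member is a section $\{x:(x,u)\in S\}$ of one definable set $S$. We use the following principle repeatedly: applying one fixed formula, with a fixed number of real parameters, to a fixed number of members of such a collection produces another such collection.

Call $\mathscr S$ *sine-free* if $\sin:\mathbb R\to\mathbb R$ is not definable. This is equivalent to $\mathbb N$ not being definable. Indeed, the zeros of the sine function give the integers, and a structure containing $\mathbb N$ contains every Borel set (Kechris, 1995, 37.6).

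**Definition 1.** A set $\mathcal M$ of densities on $\mathbb R^m$ is an *$\mathscr S$-model* if there is a definable function $g:\mathbb R^m\times\mathbb R^d\to\mathbb R$ such that every $f\in\mathcal M$ is continuous almost everywhere and equals $c\,g(\cdot\,,\theta)$ for some $c>0$ and $\theta\in\mathbb R^d$. A *prior on the model* is a Borel probability that gives mass one to its $L_1$-closure $\overline{\mathcal M}$.

The normalising constants and the set of admissible parameters need not be definable. We do not assume identifiability or continuity in $\theta$.

## 3. Consistency and its limits

### 3·1. *Models that do not define the sine function*

The second part of our main result uses the condition

$$\int\{|x|^s+f_0(x)^s\}f_0(x)\,dx<\infty\quad\text{for some }s>0. \tag{1}$$

**Theorem 1.** *Let $\mathscr S$ be sine-free, let $\mathcal M$ be an $\mathscr S$-model and let $f_0\in\overline{\mathcal M}$.*

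(i) *For each $\varepsilon>0$, some weak neighbourhood of $P_0$ contains no $P_f$ with $f\in\overline{\mathcal M}$ and $d_H(f,f_0)\geqslant\varepsilon$. Hence every prior on the model with $f_0\in S_K(\Pi)$ is Hellinger-consistent at $f_0$.*

(ii) *If (1) holds, there is a constant $C$, depending only on $\mathcal M$ and $f_0$, such that*

$$E_0\int d_V(f,f_0)\,\Pi_n(df)\leqslant\frac{C}{n^{1/2}}+\left\{\varepsilon+\frac1n\log\frac{2}{\Pi(K_\varepsilon)}\right\}^{1/2} \tag{2}$$

*for every prior on the model, every $n\geqslant1$ and every $\varepsilon>0$ with $\Pi(K_\varepsilon)>0$.*

All proofs are deferred to the Appendix.

For a prior on the model, $f_0\in S_K(\Pi)$ implies $f_0\in\overline{\mathcal M}$. Taking $\mathscr S$ to be the structure generated by $g$ therefore gives the announced lower bound. If one prior is inconsistent at one density in its Kullback–Leibler support, then the sine function is definable from $g$.

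Part (ii) involves no sieve and no condition on the tails of the prior. For instance, a polynomial lower bound on $\Pi(K_\varepsilon)$ gives the rate $(n^{-1}\log n)^{1/2}$.

*Example 1: Elementary formulae.* A structure is o-minimal if its definable subsets of $\mathbb R$ are finite unions of points and intervals. Such a structure is sine-free. There is an o-minimal structure containing the exponential, the logarithm, the normal distribution function and all restrictions of real-analytic functions to compact boxes inside their domains (van den Dries et al., 1994; Speissegger, 1999).

Theorem 1 thus covers mixtures of a bounded number of normal, Student, gamma or skew-normal densities, with unrestricted parameters. It also covers densities on a cube proportional to $\exp\{N_\theta(x)\}$, where $N_\theta$ is a neural network of fixed architecture with logistic or piecewise linear activations.

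*Example 2: Dyadic histograms.* Let $\mathbb D=\{2^j:j\in\mathbb Z\}$, and let $\mathscr S^\#$ be generated by all subsets of all powers $\mathbb D^k$. Friedman & Miller (2001) proved that $\mathscr S^\#$ does not define the integers.

Take any sequence of densities $f_k$ on $(0,\infty)$ that are constant on each bin $[2^j,2^{j+1})$, with values in $\mathbb D\cup\{0\}$. The triples $(2^k,2^j,f_k(2^j))$ with positive last entry form a subset of $\mathbb D^3$. Hence the function given by $g(x,2^k)=f_k(x)$, and zero elsewhere, is definable. Every such sequence is an $\mathscr S^\#$-model.

### 3·2. *Inconsistency with the sine function*

Consider the family

$$f_\theta(x)=\tfrac12(1+\sin\theta x)\qquad(-1\leqslant x\leqslant1,\ \theta\in\mathbb R). \tag{3}$$

It is a variant of the families in Walker et al. (2005) and Bariletto et al. (2025). It is identifiable and analytic in $\theta$, and its Fisher information at $\theta=0$ is $1/3$.

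**Theorem 2.** *In model (3), let the true parameter be $0$. Let the prior density $w$ be continuous, positive, even and nonincreasing on $[0,\infty)$. Suppose that $\Pi(|\theta|>t)\geqslant c(\log t)^{-a}$ for all large $t$, where $c>0$ and $0<a<1/2$. Then $f_0\in S_K(\Pi)$, but almost surely*

$$\Pi_n(|\theta|\leqslant T)\to0\quad\text{for every }T<\infty,\qquad \int d_V(f_\theta,f_0)\,\Pi_n(d\theta)\to\frac1\pi .$$

One such prior is $w(\theta)\propto(2+|\theta|)^{-1}\{\log(2+|\theta|)\}^{-5/4}$. As in Barron et al. (1999), the integrated likelihood of the oscillating densities decays more slowly than that of the densities near the truth.

Model (3) is an $\mathscr S$-model whenever $\mathscr S$ is not sine-free, and its $f_0$ satisfies (1). Theorems 1 and 2 therefore give the following equivalence.

**Corollary 1.** *For any structure $\mathscr S$, the following are equivalent:*

(a) *$\mathscr S$ is sine-free;*

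(b) *every prior on every $\mathscr S$-model is Hellinger-consistent throughout its Kullback–Leibler support;*

(c) *for every $\mathscr S$-model and every $f_0$ in its closure satisfying (1), inequality (2) holds with a constant independent of the prior, $n$ and $\varepsilon$.*

### 3·3. *Slow convergence without a moment condition*

Theorem 1(i) needs no integrability condition. Part (ii) does need one, even when the truth is bounded and is an atom of the prior.

**Theorem 3.** *For any positive sequence $r_n\to0$, there are an $\mathscr S^\#$-model on $\mathbb R$, a bounded density $f_0$ in it and a prior on it with $\Pi(\{f_0\})=1/2$, such that*

$$E_0\int d_V(f,f_0)\,\Pi_n(df)\geqslant r_n\quad\text{for all large }n.$$

*The sets $\{f>f_0\}$ in this model have infinite Vapnik–Chervonenkis dimension.*

For this prior, (2) would give the rate $n^{-1/2}$.

## 4. From oscillation to arithmetic

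Theorem 1 rests on a result about empirical processes. For a collection $\mathcal U$ of sets, let $N(\varepsilon)$ be the least number of pairs $(B_-,B_+)$ needed so that each $U\in\mathcal U$ satisfies $B_-\subseteq U\subseteq B_+$ for some pair. Here $B_-$ is Borel, $B_+$ is closed and $P_0(B_+\setminus B_-)\leqslant\varepsilon$.

**Theorem 4.** *Let $\mathcal U$ be a collection of open subsets of $\mathbb R^m$, uniformly definable in a sine-free structure, and let $P_0$ have a Lebesgue density. Then $N(\varepsilon)<\infty$ for all $\varepsilon>0$. If (1) holds, then $\log N(\varepsilon)=O(\varepsilon^{-\eta})$ as $\varepsilon\to0$, for every $\eta>0$.*

In particular, $\mathcal U$ is a Glivenko–Cantelli class for $P_0$, and under (1) it is a Donsker class. Definability enters the proof only through the next statement. A set is *$\rho$-separated* if its distinct points are at distance at least $\rho$.

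**Proposition 1.** *Let $\mathcal D$ be a collection of finite subsets of $[0,1]^m$, uniformly definable in a sine-free structure. For each $\eta>0$ there is a constant $C$ such that $\#D\leqslant C\rho^{-\eta}$ whenever $0<\rho\leqslant1$ and $D\in\mathcal D$ is $\rho$-separated.*

In sine-free structures, Fornasiero et al. (2013) showed that nonempty bounded nowhere dense definable subsets of $\mathbb R$ have Minkowski dimension zero. Hieronymi & Miller (2020) showed that Assouad and topological dimension agree on projections of closed definable sets. Proposition 1 is a variant for families, with no topological assumption on how the sets depend on their parameters.

We prove the proposition in full. Its first step uses the projection argument of Kaufman (1968). Its last two steps adapt the best-approximation and extraction method presented by Fornasiero & Hieronymi (2015, §§3–4), which develops ideas of Hieronymi, Tychonievich and Miller.

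Three limitations should be noted. Corollary 1 classifies structures, so an individual model that defines the sine function may well be consistent. The proof gives no explicit value for $C$ in (2). Finally, there is no largest safe structure: those of Examples 1 and 2 are each sine-free, but together they define $\mathbb Z=\{t:2^t\in\mathbb D\}$.

## Appendix

### *Proofs*

Constants denoted by $C$ may change from line to line.

*Proof of Proposition* 1. Suppose that there are $\rho_k$-separated sets $D_k\in\mathcal D$, with $\rho_k\leqslant 1$, such that $\rho_k^\eta\#D_k\to\infty$. We show that $\mathbb N$ is definable.

*Step* 1: *Sets of linear growth.* Fix an integer $p\geqslant2/\eta$, put $q=mp$, and suppress $k$. Among closed axis-parallel cubes of side $\ell\geqslant\rho$, choose one that maximises $M\ell^{-\eta}$, where $M$ is the number of points of $D$ in the cube. Comparison with the unit cube gives $M\geqslant\rho^\eta\#D\to\infty$.

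Rescale the chosen cube to the unit cube, and let $D'$ be the image of its $M$ points. Then $D'$ is $(\rho/\ell)$-separated. By maximality, a cube of side $s\geqslant\rho/\ell$ contains at most $Ms^\eta$ points of $D'$.

The product $F=(D')^p\subseteq[0,1]^q$ has $L=M^p$ points. For $x\in F$, let $\nu_x(r)$ count the other points of $F$ within distance $r$ of $x$. Then $\nu_x(r)=0$ for $r<\rho/\ell$, and otherwise $\nu_x(r)\leqslant L\min\{1,(2r)^{\eta p}\}\leqslant L\min(1,4r^2)$. Hence

$$\sum_{y\in F\setminus\{x\}}\frac1{|x-y|}=\int_0^\infty\frac{\nu_x(r)}{r^2}\,dr\leqslant4L.$$

Let $v$ be uniform on $[0,1]^q$ and put $t=1/(16L)$. Call $x\in F$ isolated if $|v\cdot(x-y)|>t$ for all other $y\in F$. For $x\ne y$, the probability that $|v\cdot(x-y)|\leqslant t$ is at most $2t/|x-y|$. Each $x$ is therefore isolated with probability at least $1/2$, and we fix a $v$ for which at least $L/2$ points are isolated.

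The numbers $v\cdot x/t$, for isolated $x$, form a 1-separated set $\{z_0<\cdots<z_J\}\subseteq[0,16qL]$. For large $k$ we have $J\geqslant L/4$, so $z_J-z_0\leqslant\kappa J/2$ with $\kappa=128q$. Choose $i$ to maximise $z_i-\kappa i$. Then $\kappa i\leqslant z_i-z_0$, so $i\leqslant J/2$. Also $z_{i+j}-z_i\leqslant\kappa j$ for $0\leqslant j\leqslant J-i$.

Delete the points below $z_i$ and subtract $z_i$ from the rest. Restoring $k$, we obtain 1-separated sets

$$\Lambda_k=\{0=a_{k,0}<a_{k,1}<\cdots\},\qquad a_{k,j}\leqslant\kappa j,\qquad\#\Lambda_k\to\infty.$$

They are uniformly definable, since one formula produces $\Lambda_k$ from $D_k$, the cube, $v$, $t$ and $z_i$. Pass to a subsequence along which $a_{k,j}\to a_j$ for every $j$. Then $a_{j+1}-a_j\geqslant1$ and $a_j\leqslant\kappa j$. The limit sequence need not be definable.

*Step* 2: *Dense ratios.* For $j\geqslant1$, put

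$$Q_j=\left\{\frac{a_h-a_i}{a_{i'}-a_i}:0\leqslant i\leqslant h\leqslant i'\leqslant j,\ i<i'\right\}.$$

These finite sets increase from $Q_1=\{0,1\}$. We claim that their union is dense in $[0,1]$.

Suppose that it misses $(\alpha,\beta)$, where $0<\alpha<\beta<1$. Any block of at least two consecutive terms $a_j$ has diameter $\Delta\geqslant1$, and it splits into two blocks of diameters at most $\alpha\Delta$ and $(1-\beta)\Delta$. Put $\mu=\min(\alpha,1-\beta)$ and choose $s\in(0,1)$ with $\alpha^s+(1-\beta)^s\leqslant1$. By induction on its length, any block of diameter $\Delta$ has at most $\{\max(\Delta,\mu)/\mu\}^s$ terms. Thus $j+1\leqslant(\kappa j/\mu)^s$ for all $j\geqslant1$, which is impossible.

*Step* 3: *Prescribing a finite pattern.* A gap of $Q_j$ is a component of $(0,1)\setminus Q_j$. For $b$ in such a gap, denote its endpoints by $l_j(b)$ and $r_j(b)$, and put

$$s_j(b)=\frac{b-l_j(b)}{r_j(b)-l_j(b)}.$$

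Call $j\geqslant2$ a jump of $b$ if $l_j(b)>l_{j-1}(b)$.

Let $T_1,\ldots,T_N$ be disjoint nonempty open subintervals of $(0,1)$. We construct indices $1=j_0<\cdots<j_N$, gaps $B_i$ of $Q_{j_i}$ and nonempty open intervals $C_i\subseteq(0,1)\setminus Q_{j_i}$ with two properties:

- for $b\in B_i$, the jumps of $b$ up to $j_i$ are exactly $j_1,\ldots,j_i$;
- for $c\in C_i$, we have $s_{j_h}(c)\in T_h$ for $1\leqslant h\leqslant i$.

Start with $B_0=C_0=(0,1)$. Given stage $i$, use Step 2 to choose $j'\geqslant j_i$ such that $C_i$ contains a gap of $Q_{j'}$. Let $B'$ be the gap of $Q_{j'}$ with the same left endpoint as $B_i$, and let $j_{i+1}$ be the first $j$ for which $Q_j$ meets $B'$. Take $B_{i+1}$ to be a gap of $Q_{j_{i+1}}$ whose left endpoint lies in $B'$. This gives the first property.

The interval $C_i$ contains a gap of $Q_{j_{i+1}}$, which $s_{j_{i+1}}$ maps affinely onto $(0,1)$. Take $C_{i+1}$ to be the preimage of $T_{i+1}$ in that gap. This completes the induction.

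Fix $b\in B_N$ and $c\in C_N$, and let $\tau>0$ be smaller than each of the $N$ positive increments of $l_j(b)$ up to $j_N$. Define $l_{k,j}$ and $s_{k,j}$ from $\Lambda_k$ as $l_j$ and $s_j$ were defined from the limit sequence. Since $b,c\notin Q_{j_N}$, we have $l_{k,j}(b)\to l_j(b)$ and $s_{k,j}(c)\to s_j(c)$ for $j\leqslant j_N$. For large $k$, therefore, the set

$$\{s_{k,j}(c):2\leqslant j\leqslant j_N,\ l_{k,j}(b)-l_{k,j-1}(b)>\tau\} \tag{A1}$$

consists of exactly one point from each $T_i$.

The indices can be eliminated from (A1). Replace $j$ by the point $a_{k,j}\in\Lambda_k$, replace $j-1$ by its predecessor, and form the ratios from the points of $\Lambda_k$ not exceeding the given point. One formula, independent of $N$, then produces (A1) from $\Lambda_k$ and the four real parameters $b$, $c$, $\tau$ and $a_{k,j_N}$.

*Step* 4: *Extracting the integers.* Take $T_i$ to be a short interval around $i/(N+1)$, and dilate (A1) by $N+1$. We obtain one definable set whose sections include arbitrarily small perturbations of $\{1,\ldots,N\}$, for every $N$.

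Consider the numbers $x>0$ such that, for every $\varepsilon\in(0,1/2)$, some section has the following properties:

- it is bounded and $\frac12$-separated;
- its least element and all its consecutive differences are within $\varepsilon$ of $1$;
- it has a point within $\varepsilon$ of $x$.

These numbers form a definable set that contains every positive integer. Conversely, the $j$th point of such a section is within $j\varepsilon$ of $j$. If it is also within $\varepsilon$ of $x$, then $j\leqslant2x+1$ and $|x-j|\leqslant(2x+2)\varepsilon$. As $\varepsilon$ is arbitrary, $x$ is an integer. Thus $\mathbb N$ is definable, a contradiction. □

In the next three lemmas, $\mathcal F$ is a collection of subsets of $[0,1]^m$ that is uniformly definable in a sine-free structure. We take $0<h\leqslant1$ and write $F^h=F+[-h,h]^m$. Constants do not depend on $h$ or on the member of $\mathcal F$.

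**Lemma A1.** *If each $F\in\mathcal F$ is open or closed in $\mathbb R^m$, then $\lambda(F^h\setminus F)\leqslant Ch^{1/2}$.*

*Proof.* First let $m=1$ and $F\ne\varnothing$. The boundary $Z$ of $F$ is compact and nowhere dense, and $F^h\setminus F\subseteq Z^h$. Let $D_t$ consist of the real endpoints of those components of $\mathbb R\setminus Z$ that have length at least $t$. These finite sets increase to a dense subset of $Z$ as $t\downarrow0$. Hence $Z^h\subseteq D_t^{2h}$ for small $t$.

Let $n_t(r)$ count the intervals between consecutive points of $D_t$ that have length at least $r$. Their left endpoints form an $r$-separated set, uniformly definable as $F$, $t$ and $r$ vary. Proposition 1 gives $n_t(r)\leqslant Cr^{-1/2}$, so

$$\lambda(D_t^{2h})=4h+\int_0^{4h}n_t(r)\,dr\leqslant Ch^{1/2}.$$

For general $m$, put $F_0=F$ and $F_i=F_{i-1}+[-h,h]e_i$, where $e_i$ is the $i$th coordinate vector. The sections of $F_{i-1}$ parallel to $e_i$ are uniformly definable open or closed subsets of $[0,1]$. They are empty unless the other coordinates lie in $[-1,2]$. The one-dimensional case and Fubini's theorem give $\lambda(F_i\setminus F_{i-1})\leqslant Ch^{1/2}$. Summing over $i$ proves the lemma. □

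Say that $F$ gives a point $x$ the label $1$ if $\operatorname{dist}(x,F)\leqslant h$, the label $0$ if $\operatorname{dist}(x,F)>2h$, and no label otherwise. A collection *shatters* a finite set if its members produce every $0$–$1$ labelling of that set.

**Lemma A2.** *For each $\eta>0$ there is a constant $C$ such that every subset of $[0,1]^m$ shattered by $\mathcal F$ has at most $Ch^{-\eta}$ points.*

*Proof.* It suffices to bound $2^N$ when points $x_\sigma$, indexed by $\sigma\in\{0,1\}^N$ with $N\geqslant1$, are shattered. As in the duality argument of Assouad (1983), choose $F_1,\ldots,F_N\in\mathcal F$ so that $F_j$ gives each $x_\sigma$ the label $\sigma_j$. Put $d_j=\operatorname{dist}(\cdot\,,F_j)$ and $\rho=\{h/(24N)\}^{m+1}$.

Given thresholds $t_j\in[h,3h/2]$, call $j$ active at $x$ if $|d_j(x)-t_j|\leqslant2\rho$. The thresholds can be chosen so that at most $m$ indices are active at each point of the cube. To see this, draw them independently and uniformly, and take a $\rho$-net of the cube with at most $(2/\rho)^m$ points. If $m+1$ indices are active at some point, then at some net point they all satisfy $|d_j-t_j|\leqslant3\rho$. This event has probability at most

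$$(2/\rho)^mN^{m+1}(12\rho/h)^{m+1}=1/2.$$

Within the cube, define $G_{j,1}=\{d_j\leqslant t_j\}$ and $G_{j,0}=\{d_j\geqslant t_j+\rho\}$. The $2^N$ compact sets $G_\sigma=\bigcap_jG_{j,\sigma_j}$ are disjoint, and $x_\sigma\in G_\sigma$. Let $y_\sigma$ be the lexicographically least point of $G_\sigma$.

Let $G$ be the intersection of the cube with those $G_{j,\sigma_j}$ for which $j$ is active at $y_\sigma$. Since each $d_j$ is 1-Lipschitz, $G$ and $G_\sigma$ coincide within distance $\rho$ of $y_\sigma$. Hence $y_\sigma$ belongs to

$$Y(G)=\{y\in G: y\text{ is lexicographically least in }G\cap(y+[-\rho,\rho]^m)\}.$$

The sets $Y(G)$ are $\rho$-separated. They are also uniformly definable, independently of $N$, because each $G$ involves at most $m$ members of $\mathcal F$. There are at most $(2N+1)^m$ possible sets $G$. Proposition 1 with exponent $\eta/(2m+2)$ now gives

$$2^N\leqslant C(2N+1)^m(24N/h)^{\eta/2}\leqslant C\,2^{N/2}h^{-\eta/2}.$$

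Thus $2^N\leqslant Ch^{-\eta}$. □

**Lemma A3.** *For each $\eta>0$ there are a constant $C$ and, for each $h$, a list of at most $\exp(Ch^{-\eta})$ closed subsets of $[0,1]^m$, such that each $F\in\mathcal F$ satisfies $F\subseteq B\subseteq F^{3h}$ for some $B$ in the list.*

*Proof.* We use the halving argument of Alon et al. (2021) for partial labellings. Divide the unit cube into $L\leqslant(2/h)^m$ closed cubes of side at most $h$. For $\mathcal G\subseteq\mathcal F$, let $\chi(\mathcal G)$ count the sets of centres that $\mathcal G$ shatters. The empty set is counted exactly when $\mathcal G\ne\varnothing$. By Lemma A2, $\chi(\mathcal F)\leqslant(L+1)^V$ with $V\leqslant Ch^{-\eta/2}$.

For a centre $x$, let $\mathcal G_{x,i}$ consist of the members of $\mathcal G$ that give $x$ the label $i$. Neither of these two collections shatters a set containing $x$. If both shatter $S$, then $\mathcal G$ shatters both $S$ and $S\cup\{x\}$. Therefore

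$$\chi(\mathcal G)\geqslant\chi(\mathcal G_{x,0})+\chi(\mathcal G_{x,1}).$$

Given $F$, start with $\mathcal G=\mathcal F$ and visit the centres in a fixed order. At $x$, guess the label $i$ with the larger value of $\chi(\mathcal G_{x,i})$, guessing $0$ in a tie. If $F$ gives $x$ the label $1-i$, make a correction: output $1-i$ and replace $\mathcal G$ by $\mathcal G_{x,1-i}$. Otherwise output $i$ and leave $\mathcal G$ unchanged.

The set $F$ always remains in $\mathcal G$, and each correction at least halves $\chi(\mathcal G)$. There are thus at most $V\log_2(L+1)$ corrections, and their positions determine the output. The number of possible outputs is at most $(L+1)^{V\log_2(L+1)}\leqslant\exp(Ch^{-\eta})$.

Let $B$ be the union of the cubes whose centres have output $1$. The output agrees with every label given by $F$, so $F\subseteq B\subseteq F^{3h}$. □

*Proof of Theorem* 4. First suppose that all members of $\mathcal U$ lie in $(0,1)^m$, and let $h\leqslant1/3$. Apply Lemma A3 to the sets $U$ and to the sets $U'=[0,1]^m\setminus U$, obtaining $B\supseteq U$ and $B'\supseteq U'$. Put $B_+=B$ and $B_-=[0,1]^m\setminus B'$. Then $B_-\subseteq U\subseteq B_+$, and Lemma A1 gives

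$$\lambda(B_+\setminus B_-)\leqslant\lambda(U^{3h}\setminus U)+\lambda\{(U')^{3h}\setminus U'\}\leqslant Ch^{1/2}.$$

The exponent in Lemma A3 is arbitrary. Hence, for every $\eta>0$ and $0<\delta\leqslant1$, at most $\exp(C\delta^{-\eta})$ brackets of Lebesgue size at most $\delta$ suffice.

In general, let $\psi:\mathbb R^m\to(0,1)^m$ apply $t\mapsto\{1+t/(1+|t|)\}/2$ to each coordinate. This is a definable homeomorphism, so we may bracket the sets $\psi(U)$ and take preimages. Suppose that $\lambda(S)\leqslant\delta$, and put $R=\delta^{-1/(4m)}$. The part of $\psi^{-1}(S)$ in $[-R,R]^m$ has Lebesgue measure at most $\{2(1+R)^2\}^m\delta\leqslant8^m\delta^{1/2}$. Consequently

$$P_0\{\psi^{-1}(S)\}\leqslant P_0(|X_1|>R)+\sup\{P_0(T):\lambda(T)\leqslant8^m\delta^{1/2}\}.$$

The right-hand side tends to zero with $\delta$. Under (1), the Markov and Hölder inequalities bound it by $C\delta^a$ for some $a>0$. Both assertions follow. □

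*Proof of Theorem* 1. Take a countable $L_1$-dense subset $\{g_i\}$ of $\mathcal M$, and let $\mathcal U$ consist of the interiors of the sets $\{g_i>g_j\}$. This collection is countable and uniformly definable, with the normalising constants as extra parameters. By almost everywhere continuity, each $\{g_i>g_j\}$ differs from its interior by a null set. Approximating $f$ and $f_0$ by members of $\{g_i\}$ gives

$$d_V(f,f_0)=\sup_{U\in\mathcal U}\{P_f(U)-P_0(U)\}\qquad(f\in\overline{\mathcal M}). \tag{A2}$$

For (i), use Theorem 4 to choose finitely many brackets of $P_0$-size at most $\varepsilon^2/8$. Let $W$ be the set of laws $P$ with $P(B_+)<P_0(B_+)+\varepsilon^2/8$ for every upper bracket. Since these brackets are closed, $W$ is a weak neighbourhood of $P_0$. If $f\in\overline{\mathcal M}$ and $P_f\in W$, then (A2) gives $d_V(f,f_0)\leqslant\varepsilon^2/4$, so $d_H(f,f_0)<\varepsilon$. When $f_0\in S_K(\Pi)$, Schwartz's theorem gives $\Pi_n(W)\to1$ almost surely.

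For (ii), let $\mathbb P_n$ be the empirical measure and put $Z_n=\sup_{U\in\mathcal U}|\mathbb P_n(U)-P_0(U)|$. The bracketing maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.2) gives

$$E_0Z_n\leqslant Cn^{-1/2}\int_0^1\{1+\log N(t^2)\}^{1/2}\,dt,$$

and the integral is finite by Theorem 4.

Put $Y_f=\max\{d_V(f,f_0)-Z_n,0\}$. For each $U\in\mathcal U$,

$$P_f(U)-P_0(U)-Z_n\leqslant P_f(U)-\mathbb P_n(U).$$

Apply Hoeffding's inequality to sets $U$ that approach the supremum in (A2). Under sampling from $f$, the event $Y_f>t$ then has probability at most $e^{-2nt^2}$ for $t>0$, so $\exp(nY_f^2)$ has mean at most $2$. It follows that $E_0\{\exp(nY_f^2)R_n(f)\}\leqslant2$.

Two standard applications of Jensen's inequality give

$$n\int Y_f^2\,\Pi_n(df)\leqslant\log\int e^{nY_f^2}R_n(f)\,\Pi(df)-\log I_n,$$

$$-\log I_n\leqslant-\log\Pi(K_\varepsilon)-\frac1{\Pi(K_\varepsilon)}\int_{K_\varepsilon}\log R_n(f)\,\Pi(df).$$

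Taking expectations, we obtain

$$nE_0\int Y_f^2\,\Pi_n(df)\leqslant\log2-\log\Pi(K_\varepsilon)+n\varepsilon.$$

Since $d_V(f,f_0)\leqslant Z_n+Y_f$, the Cauchy–Schwarz inequality yields (2). □

*Proof of Theorem* 2. On $[-1,1]$, the function $\log(1+\sin u)$ has second derivative $-1/(1+\sin u)$. Hence

$$u-Cu^2\leqslant\log(1+\sin u)\leqslant u-u^2/4\qquad(|u|\leqslant1). \tag{A3}$$

The first inequality gives $d_K(f_0,f_\theta)\leqslant C\theta^2$ for $|\theta|\leqslant1$, so $f_0\in S_K(\Pi)$.

Write $X=(X_1,\ldots,X_n)$. Expanding the likelihood ratio gives

$$R_n(f_\theta)=1+\sum_{s\in\{-1,0,1\}^n\setminus\{0\}}c_se^{\mathrm i\theta\,s\cdot X},\qquad\sum_s|c_s|\leqslant2^n.$$

For $s\ne0$, the variable $s\cdot X$ has density at most $1/2$. Thus $\min_{s\ne0}|s\cdot X|\leqslant4^{-n}$ has probability at most $(3/4)^n$, and almost surely it occurs only finitely often.

Since $w$ is even and nonincreasing on $[0,\infty)$, integration by parts gives

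$$\left|\int_{|\theta|>t}e^{\mathrm i\theta u}w(\theta)\,d\theta\right|\leqslant\frac{4w(t)}{|u|}\leqslant\frac2{t|u|}.$$

Take $t=9^n$. Then, for some $c'>0$ and almost surely for all large $n$,

$$I_n\geqslant\Pi(|\theta|>9^n)-2(8/9)^n\geqslant c'n^{-a}. \tag{A4}$$

Put $S_n=\sum_{i\leqslant n} X_i$ and $V_n=\sum_{i\leqslant n} X_i^2$. By (A3), the strong law and the law of the iterated logarithm, almost surely

$$\int_{-1}^1R_n(f_\theta)w(\theta)\,d\theta\leqslant w(0)\left(\frac{4\pi}{V_n}\right)^{1/2}\exp\left(\frac{S_n^2}{V_n}\right)=O\{n^{-1/2}(\log n)^3\}. \tag{A5}$$

For $1\leqslant|\theta|\leqslant T$, use the inequality $\log(1+y)\leqslant y-y^2/4$, valid for $|y|\leqslant1$. The uniform strong law for a compact family of continuous functions gives

$$\limsup_{n\to\infty}\ \sup_{1\leqslant|\theta|\leqslant T}\frac1n\log R_n(f_\theta)\leqslant-\frac14\min_{1\leqslant|\theta|\leqslant T}E_0\sin^2(\theta X_1)<0$$

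almost surely. Since $a<1/2$, this bound together with (A4) and (A5) shows that $\Pi_n(|\theta|\leqslant T)\to0$. Finally, $d_V(f_\theta,f_0)=\frac14\int_{-1}^1|\sin\theta x|\,dx\to1/\pi$ as $|\theta|\to\infty$. □

*Proof of Theorem* 3. Choose $n_1<n_2<\cdots$ so that $r_n\leqslant4^{-i}/32$ for $n\geqslant n_i$, and let $N_i\geqslant4n_{i+1}^2$ be a power of two. Divide the bins $[2^j,2^{j+1})$, $j\geqslant0$, into consecutive blocks, with block $i\geqslant1$ consisting of $N_i$ pairs of bins. Let $f_0$ be constant on each bin and give every bin of block $i$ mass $2^{-i}/(2N_i)$.

For each choice of one bin from every pair in block $i$, form a density by doubling $f_0$ on the chosen bins, setting it to zero on their partners and leaving it unchanged elsewhere. Call the set of these densities $\mathcal M_i$. Each is at total variation distance $2^{-i-1}$ from $f_0$. By Example 2, $\{f_0\}\cup\bigcup_i\mathcal M_i$ is an $\mathscr S^\#$-model. The sets $\{f>f_0\}$, for $f\in\mathcal M_i$, shatter in the usual sense any $N_i$ points taken one from each pair.

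Give $f_0$ prior mass $1/2$, and spread mass $2^{-i-1}$ uniformly over $\mathcal M_i$. Let $n_i\leqslant n<n_{i+1}$. With probability at least $1-n^2/N_i\geqslant3/4$, no pair in block $i$ contains two observations. On that event the average of $R_n$ over $\mathcal M_i$ equals $1$. By Markov's inequality, $I_n\leqslant4$ with probability at least $3/4$. Hence $\Pi_n(\mathcal M_i)\geqslant2^{-i-1}/4$ with probability at least $1/2$, and

$$E_0\int d_V(f,f_0)\,\Pi_n(df)\geqslant4^{-i}/32\geqslant r_n.\qquad\square$$
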